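# A SHORT PROOF OF EXPONENTIAL CONVERGENCE FOR ADAPTIVE IMPORTANCE SAMPLING ON DISCRETE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kollman, Baggerly, Cox and Picard proved that adaptive importance sampling for the expected total score of a finite transient Markov chain converges exponentially with probability 1. Their theorem assumes nonnegative scores, expected scores that have a known positive lower bound and obey a linear model, and sufficiently many replications of a full-rank design. We give a short, elementary proof under the same assumptions. A telescoping identity shows that the mean absolute error contracts in one iteration, however poor the current estimate may be, and the theorem follows by summing a geometric series.

*AMS subject classification.* 65C05.
*Key words and phrases.* Adaptive procedures, exponential convergence, Monte Carlo, zero-variance solution.

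## 1. Introduction and motivation

Many quantities in particle transport, such as the energy deposited in a region or the chance of penetrating a shield, are expected total scores of a Markov chain that is eventually absorbed. There is a change of measure under which a single history gives such an expectation exactly, but constructing it requires the answer. Adaptive importance sampling builds the change of measure from the current estimate, simulates under it, and repeats.

Booth (1985) observed empirically that adaptive methods can converge exponentially, and Kollman (1993) gave a proof for the case in which histories are started from every state. Kollman, Baggerly, Cox and Picard (1999), hereafter KBCP, proved the theorem considered here, in which a linear model permits fewer starting states. Baggerly, Cox and Picard (2000) extended it to general state spaces, and Desai and Glynn (2001) examined its relation to general Markov chain theory. The work closest to ours is Meester (2018), which treats the discounted rewards of Awad, Glynn and Rubinstein (2013) and streamlines the earlier arguments. Kong and Spanier (2011, 2016) establish geometric convergence for related adaptive estimators in radiative transport.

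The proofs of KBCP and Meester have three stages. First, the mean squared error is shown to contract near the solution. Second, weak continuity, Dini's theorem and a uniform law of large numbers show that this neighborhood can be reached from anywhere in two iterations. Third, the two facts are joined, by stopping times in KBCP and by a supermartingale in Meester, with the conditional Borel–Cantelli lemma entering in both. The restriction to a neighborhood has a real cause: far from the solution the variance can be infinite.

The purpose of this paper is to replace the three stages by one inequality. Under the assumptions of KBCP, listed in Section 3, and with enough replications, the mean *absolute* error contracts everywhere. The proof uses only a telescoping sum, the variance of an average of bounded variables, and monotone and dominated convergence. It also shows that any prescribed exponential rate is attained if the number of replications is large enough.

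The ingredients have precedents. At the true solution, our telescoping sum is the usual verification of the zero-variance property. Writing an estimator as the current approximation plus a sum of residuals is the idea behind the sequential Monte Carlo of Halton (1962) and the sequential control variates of Gobet and Maire (2005) and Munos (2006), and we claim no novelty for that representation. Meester also works with the estimator pathwise. KBCP use nonnegativity and unbiasedness to control poor estimates, and our averaging step is a form of the classical truncation proof of the law of large numbers. What appears to be new is the global contraction obtained by combining these ideas.

Section 2 describes the algorithm. Section 3 proves the theorem and then treats a modified algorithm. Section 4 gives two small examples, and Section 5 discusses the constants.

## 2. Description of the method

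Let $\langle X_n\rangle_{n\ge0}$ be a Markov chain on $\{1,\ldots,d,\Delta\}$ with transition probabilities $p_{ij}$. The state $\Delta$ is absorbing and is first reached at time $\tau$. Write $\mathbf P=(p_{ij})_{1\le i,j\le d}$ and suppose that $\mathbf P^n\to\mathbf 0$. The numbers

$$a_n=\max_i\,(\mathbf P^n\mathbf 1)_i$$

satisfy $a_{n+k}\le a_na_k$ and $a_n\to0$, so $\sum_n a_n<\infty$.

A transition from $i\ne\Delta$ to $j$ earns a finite score $s_{ij}\ge0$. The target is the vector $\boldsymbol\mu\in\mathbb R^d$ with components

$$\mu_i=E\Big[\sum_{n=1}^{\tau}s_{X_{n-1},X_n}\Bigm|X_0=i\Big],$$

which we take to be positive. Vectors in $\mathbb R^d$ are given the value $0$ at $\Delta$, and $\|\cdot\|$ is the Euclidean norm.

### 2.1. Importance sampling on Markov chains

For $\mathbf u\in\mathbb R^d$ with positive components and $i\neq\Delta$, put

$$t_i(\mathbf u)=\sum_{j\in\{1,\ldots,d,\Delta\}}p_{ij}(s_{ij}+u_j),\qquad q_{ij}=\frac{p_{ij}(s_{ij}+u_j)}{t_i(\mathbf u)}. \tag{1}$$

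Conditioning on the first transition gives $\mathbf t(\boldsymbol\mu)=\boldsymbol\mu$. Hence $t_i(\mathbf u)>0$, since its terms are positive exactly when those of $t_i(\boldsymbol\mu)$ are, and

$$\mathbf t(\mathbf u)=\boldsymbol\mu+\mathbf P(\mathbf u-\boldsymbol\mu). \tag{2}$$

Let $\mathbf Q(\mathbf u)$ denote the kernel $(q_{ij})$, with $\Delta$ still absorbing. A history simulated under $\mathbf Q(\mathbf u)$ has likelihood ratios and weighted score

$$L_n=\prod_{k=1}^{n}\frac{p_{X_{k-1},X_k}}{q_{X_{k-1},X_k}},\qquad Y=\sum_{n=1}^{\tau}s_{X_{n-1},X_n}L_n,$$

where $L_0=1$. If all terminal scores $s_{i\Delta}$ are positive, as KBCP arrange by adding a constant to them, then $\tau$ is finite under $\mathbf Q(\mathbf u)$. We do not need this: when $\tau=\infty$, $Y$ is the sum of the infinite series.

### 2.2. The adaptive algorithm

Fix a known lower bound $\delta>0$ for the $\mu_i$, a $d\times p$ model matrix $\mathbf X$, and a design $D=(i_1,\ldots,i_{n_D})$ of nonabsorbing starting states. The matrix $\mathbf X_D$ formed from rows $i_1,\ldots,i_{n_D}$ of $\mathbf X$ is required to have rank $p$. The least squares fit to data $\mathbf y$ on the design is $\mathbf B\mathbf y$, where

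$$\mathbf B=\mathbf X(\mathbf X_D^T\mathbf X_D)^{-1}\mathbf X_D^T.$$

The algorithm starts from any estimate $\hat{\boldsymbol\mu}^{(0)}$ with positive components, possibly random. Given $\hat{\boldsymbol\mu}^{(m)}$, it proceeds as follows.

1. From each design point $i_k$, simulate $r$ new independent histories under $\mathbf Q(\hat{\boldsymbol\mu}^{(m)})$.
2. Let $\bar Y_k$ be the average of their weighted scores, and put $\bar{\mathbf y}=(\bar Y_1,\ldots,\bar Y_{n_D})^T$.
3. Set $\hat\mu^{(m+1)}_i=\max\{(\mathbf B\bar{\mathbf y})_i,\delta\}$ for $1\le i\le d$.

Write $\boldsymbol\mu_D=(\mu_{i_1},\ldots,\mu_{i_{n_D}})^T$. Let $\mathbf b_k$ be the $k$th column of $\mathbf B$, and let $M=\sum_k\|\mathbf b_k\|>0$.

## 3. Proof of exponential convergence

The hypotheses are those of KBCP.

**Assumption 1.** $\mathbf P^n\to\mathbf 0$.

**Assumption 2.** $\mu_i\ge\delta>0$ for $1\le i\le d$.

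**Assumption 3.** $\boldsymbol\mu=\mathbf X\boldsymbol\beta$ for some $\boldsymbol\beta$.

**Theorem.** *Suppose that Assumptions 1–3 hold and $\mathbf X_D$ has rank $p$. For every $\rho\in(0,1)$ there is a deterministic $R$, not depending on $\hat{\boldsymbol\mu}^{(0)}$, such that for all $r\ge R$,*

$$E\|\hat{\boldsymbol\mu}^{(m)}-\boldsymbol\mu\|\le2M\|\boldsymbol\mu\|\,\rho^{m-1},\qquad m\ge1. \tag{3}$$

*Consequently, for $0<\theta<-\log\rho$, we have $e^{\theta m}\|\hat{\boldsymbol\mu}^{(m)}-\boldsymbol\mu\|\to0$ with probability 1.*

Any one choice of $\rho$ and $\theta$ gives the theorem of KBCP.

We need two lemmas, both under Assumptions 1 and 2. In them $\mathbf u$ has positive components, histories start at $i\neq\Delta$ and run under $\mathbf Q(\mathbf u)$, and

$$W_n=\begin{cases}L_n,&n<\tau,\\0,&n\ge\tau.\end{cases}$$

For $j,k\ne\Delta$ we have $q_{jk}>0$ exactly when $p_{jk}>0$. Summing over paths therefore gives

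$$E[W_nh_{X_n}]=(\mathbf P^n\mathbf h)_i\quad\text{for }\mathbf h\in\mathbb R^d,\qquad\text{and in particular}\quad EW_n\le a_n. \tag{4}$$

**Lemma 1.** *Let $\mathbf g=(\mathbf P-\mathbf I)(\mathbf u-\boldsymbol\mu)$. Then*

$$Y=u_i+\sum_{n=0}^{\infty}W_ng_{X_n}, \tag{5}$$

*where the series converges absolutely, both almost surely and in $L^1$. Moreover, $EY=\mu_i$.*

**Proof.** By (2), $\mathbf t(\mathbf u)=\mathbf u+\mathbf g$. So for $n<\tau$, the definition of $q_{ij}$ gives

$$L_{n+1}\,(s_{X_n,X_{n+1}}+u_{X_{n+1}})=L_n\,(u_{X_n}+g_{X_n}).$$

Sum over $0\le n<\min(N,\tau)$. The terms in $\mathbf u$ telescope and, since $u_\Delta=0$, leave

$$\sum_{n=1}^{\min(N,\tau)}s_{X_{n-1},X_n}L_n=u_i+\sum_{n=0}^{N-1}W_ng_{X_n}-W_Nu_{X_N}.$$

By (4), $E\sum_nW_n<\infty$. Thus the series in (5) converges as claimed and $W_N\to0$ almost surely, which proves (5). Taking expectations with (4),

$$EY=u_i+\sum_{n=0}^\infty\big[\mathbf P^n(\mathbf P-\mathbf I)(\mathbf u-\boldsymbol\mu)\big]_i=u_i-(u_i-\mu_i)=\mu_i.\qquad\square$$

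Let $\bar Y$ be the average of $r$ independent copies of $Y$. It is nonnegative with mean $\mu_i$, so for every $r$ and every positive $\mathbf u$,

$$E|\bar Y-\mu_i|\le2\mu_i\le2\|\boldsymbol\mu\|. \tag{6}$$

**Lemma 2.** *For every $\varepsilon>0$ there is an $R$ such that*

$$E|\bar Y-\mu_i|\le\varepsilon\|\mathbf u-\boldsymbol\mu\|$$

*for all $r\ge R$, all $i$ and all $\mathbf u\ge\delta\mathbf 1$.*

**Proof.** Put $x=\|\mathbf u-\boldsymbol\mu\|$. By (6) we may assume that $x\le2\|\boldsymbol\mu\|/\varepsilon$. Then (1) and (2) show that every possible transition $j\to k$ between nonabsorbing states has

$$\frac{p_{jk}}{q_{jk}}=\frac{t_j(\mathbf u)}{s_{jk}+u_k}\le\frac{\|\boldsymbol\mu\|+x}{\delta}\le K,\qquad\text{where }K=\Big(1+\frac2\varepsilon\Big)\frac{\|\boldsymbol\mu\|}{\delta}.$$

Hence $W_n\le K^n$. Also $|g_j|\le2x$ for every $j$, so the terms $Z_n=W_ng_{X_n}$ of (5) satisfy

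$$|Z_n|\le2xK^n,\qquad E|Z_n|\le2xa_n.$$

Let $\bar Z_n$ be the average of $Z_n$ over the $r$ histories. By the first bound, its standard deviation is at most $2xK^n/\sqrt r$. By the second, $E|\bar Z_n-EZ_n|\le4xa_n$. Lemma 1 now yields

$$E|\bar Y-\mu_i|\le\sum_{n=0}^\infty E|\bar Z_n-EZ_n|\le2x\sum_{n=0}^{\infty}\min\Big\{\frac{K^n}{\sqrt r},\,2a_n\Big\}. \tag{7}$$

The last sum involves neither $\mathbf u$ nor $i$. Since $\sum a_n<\infty$, it tends to $0$ as $r\to\infty$ by dominated convergence. Choose $R$ so that it is at most $\varepsilon/2$ for $r\ge R$. $\square$

**Proof of Theorem.** Take $R$ from Lemma 2 with $\varepsilon=\rho/M$. Assumption 3 gives $\mathbf B\boldsymbol\mu_D=\boldsymbol\mu$, and by Assumption 2 the truncation at $\delta$ moves no component away from $\mu_i$. Therefore

$$\|\hat{\boldsymbol\mu}^{(m+1)}-\boldsymbol\mu\|\le\|\mathbf B(\bar{\mathbf y}-\boldsymbol\mu_D)\|\le\sum_k\|\mathbf b_k\|\,|\bar Y_k-\mu_{i_k}|. \tag{8}$$

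Condition on $\hat{\boldsymbol\mu}^{(m)}$ in (8). For $m=0$, (6) gives $E\|\hat{\boldsymbol\mu}^{(1)}-\boldsymbol\mu\|\le2M\|\boldsymbol\mu\|$. For $m\ge1$ we have $\hat{\boldsymbol\mu}^{(m)}\ge\delta\mathbf 1$, so Lemma 2 gives

$$E\big[\|\hat{\boldsymbol\mu}^{(m+1)}-\boldsymbol\mu\|\bigm|\hat{\boldsymbol\mu}^{(m)}\big]\le\rho\,\|\hat{\boldsymbol\mu}^{(m)}-\boldsymbol\mu\|.$$

This proves (3). If $e^\theta\rho<1$, then (3) implies

$$E\sum_{m=1}^\infty e^{\theta m}\|\hat{\boldsymbol\mu}^{(m)}-\boldsymbol\mu\|<\infty.$$

The series is thus finite with probability 1, and its terms tend to $0$. $\square$

The proof of the theorem is complete. The same lemmas also handle the variant in which KBCP reuse the previous estimate. For a weight $w\in(0,1]$, replace step 3 by

$$\hat\mu_i^{(m+1)}=w\min\big\{\max\{(\mathbf B\bar{\mathbf y})_i,\delta\},H\big\}+(1-w)\hat\mu_i^{(m)}, \tag{9}$$

where $H\ge\max_i\mu_i$. Their Proposition 1 needs a known finite $H$. We allow $H=\infty$, and we also allow the linear model to be inexact, with error $b=\|\mathbf B\boldsymbol\mu_D-\boldsymbol\mu\|$.

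**Proposition 1.** *Suppose that Assumptions 1 and 2 hold, $\mathbf X_D$ has rank $p$, and (9) is used. Let $\rho\in(0,1)$ and $\kappa=1-w(1-\rho)$. There is an $R$ such that, for $r\ge R$ and every fixed positive $\hat{\boldsymbol\mu}^{(0)}$,*

$$E\|\hat{\boldsymbol\mu}^{(m)}-\boldsymbol\mu\|\le C\kappa^{m-1}+\frac{b}{1-\rho},\qquad m\ge1, \tag{10}$$

*where $C=(1-w)\|\hat{\boldsymbol\mu}^{(0)}-\boldsymbol\mu\|+2M\|\boldsymbol\mu\|$. If Assumption 3 also holds, then $e^{\theta m}\|\hat{\boldsymbol\mu}^{(m)}-\boldsymbol\mu\|\to0$ with probability 1 for $0<\theta<-\log\kappa$.*

**Proof.** Since $\delta\le\mu_i\le H$, neither truncation increases the error, and (8) is replaced by

$$\|\hat{\boldsymbol\mu}^{(m+1)}-\boldsymbol\mu\|\le(1-w)\|\hat{\boldsymbol\mu}^{(m)}-\boldsymbol\mu\|+wb+w\sum_k\|\mathbf b_k\|\,|\bar Y_k-\mu_{i_k}|.$$

Taking $m=0$ and using (6) gives the first case of (10). For $m\ge1$ we have $\hat{\boldsymbol\mu}^{(m)}\ge w\delta\mathbf 1$. Lemma 2, applied with $w\delta$ in place of $\delta$ and $\varepsilon=\rho/M$, gives

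$$E\|\hat{\boldsymbol\mu}^{(m+1)}-\boldsymbol\mu\|\le\kappa\,E\|\hat{\boldsymbol\mu}^{(m)}-\boldsymbol\mu\|+wb.$$

Now (10) follows by induction. Under Assumption 3 we have $b=0$, and the last claim follows by summation as in the theorem. $\square$

As $R$ does not depend on $\hat{\boldsymbol\mu}^{(0)}$, the almost sure conclusion extends to random initial estimates by conditioning.

## 4. Examples

In both examples $d=1$ and $p_{11}=p_{1\Delta}=1/2$.

**Example 1.** Lemma 2 has no counterpart for the mean squared error. Take $s_{11}=0$ and $s_{1\Delta}=1$, so that $\mu=1$, and let $\delta=1/4$. Then $q_{11}=u/(1+u)$ and $Y=L_\tau$, whence

$$EY^2=\frac{1+u}{4}\sum_{n=0}^\infty\Big(\frac{1+u}{4u}\Big)^n.$$

For $\delta\le u\le1/3$ this is infinite, so $\bar Y$ has infinite variance for every $r$. Lemma 2 nevertheless applies at these values of $u$. Each term of (5) is bounded, and the late terms, which make the variance infinite, have small mean.

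**Example 2.** Assumptions 1–3 alone do not force the simulated chain to terminate [see also Meester (2018), Section 2]. Take $s_{11}=1$ and $s_{1\Delta}=0$, so that again $\mu=1$. For every $u>0$ we have $q_{11}=1$, and thus $\tau=\infty$, $L_n=2^{-n}$ and $Y=1$. The proof covers such cases as they stand. An implementation should still shift the terminal scores so that every history is finite.

## 5. Discussion

The number of replications can be read off from (7). Put $\varepsilon=\rho/M$ and choose $N\ge1$ with $\sum_{n\ge N}a_n\le\varepsilon/8$. Using the first entry of the minimum for $n<N$ and the second for $n\ge N$ shows that the theorem holds with

$$R=\big\lceil(4NK^N/\varepsilon)^2\big\rceil,\qquad K=(1+2/\varepsilon)\|\boldsymbol\mu\|/\delta.$$

Apart from the design, $\rho$ and $\delta$, this requires only upper bounds on $\|\boldsymbol\mu\|$ and on the tail of the lifetime under $\mathbf P$. It is a crude bound and is not meant as a practical choice of $r$.

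On the basis of their Example 4, KBCP conjectured that an inexact model typically gives exponential convergence down to a limiting accuracy. Inequality (10) proves the upper bound in this description. With enough replications, the mean error is at most a geometrically decaying term plus $b/(1-\rho)$. We make no claim about a matching lower bound, and we have not treated the general state spaces of Baggerly, Cox and Picard (2000) and Meester (2018).
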